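# Gibbs Sweeps for Bounded Perturbations of Product Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic sweep Gibbs sampler with $k$ blocks, for a posterior with product prior and a log-likelihood of oscillation at most $\Phi^*$. This kernel is used to verify the mixing assumption of multilevel sequential Monte Carlo samplers, with a constant that is exponentially small in $k$. For the random scan, the Holley–Stroock principle gives a rate per sweep that is independent of $k$. It is shown that the principle fails for the deterministic scan. For every $\Phi^*>0$ there are targets for which the sweep is slower than the random scan by a factor of at least $(\log k)^{1/2-o(1)}$, in both relaxation time and mixing time. It is also shown that the loss is always sublinear. Each sweep removes a fraction of order at least $k^{-\alpha}$ of the variance and of the relative entropy, where $\alpha<1$ depends only on $\Phi^*$ and tends to zero with it. Existing comparison theorems give $k^{-2}$ for the variance.

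## 1. Introduction

Let $\theta$ be the uniform law on $E=[-1,1]^K$ and take a probability measure
$$\pi(du)\propto e^{-\Phi(u)}\,\theta(du),\qquad 0\le \Phi\le\Phi^*. \tag{1}$$
Such measures arise as posteriors in Bayesian inverse problems with uniform priors. Split the coordinates into $k$ blocks. Let $M$ be the kernel that updates the blocks one after another, in a fixed order, from their full conditionals. We want to know how many sweeps are needed to reach $\pi$, when $\Phi^*$ is fixed and $k$ is large.

Beskos, Jasra, Law, Tempone and Zhou [3] use this kernel to show that the mixing assumption for their multilevel sequential Monte Carlo (MLSMC) sampler can be met. From (1) alone they obtain [3, Proposition 4.3]
$$M(\tilde u,du')\ge\rho\,M(u,du')\quad\text{for all }u,\tilde u,\qquad \rho=e^{-2\Phi^*(k-1)}. \tag{2}$$
The hypothesis does not mention $k$, but the conclusion does. *Does the convergence rate of the sweep really depend on the number of blocks?*

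There is good reason to expect that it does not. Rejection sampling from the prior has an acceptance rate independent of $k$. Moreover, the perturbation argument of Holley and Stroock [11] shows that variance and entropy tensorise under $\pi$ up to the factor $e^{\Phi^*}$. Counting $k$ updates as one sweep, the random scan therefore has relaxation time at most $e^{\Phi^*}$ sweeps. Its relative entropy is $\mathcal O(k)$ once every block has been updated, so it mixes in $\mathcal O(\log k)$ sweeps.

The deterministic scan is not reversible, and this argument does not apply to it. For general targets the two scans can differ polynomially [10, 15]. Their spectral gaps were compared by Chlebicka, Łatuszyński and Miasojedow [6]. The sharp general comparison is due to Gaitonde and Mossel [8, Theorem 1.3]. Under (1) it gives a relaxation time of at most $4e^{\Phi^*}k(k+1)$ sweeps, and hence mixing in $\mathcal O(k^3)$ sweeps. Other bounds exploit further structure of the target; see e.g. [4, 9].

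For Gaussian targets the sweep is a Gauss–Seidel iteration [1]. Oswald [13] showed that this iteration can suffer a logarithmic loss at bounded condition number. His mechanism, an accumulation of weak couplings over all distances, suggested our example. However, a correlated Gaussian is never a bounded perturbation of a product measure, and keeping $\Phi$ bounded is the main difficulty here.

The present work shows that the rate does depend on $k$, however small $\Phi^*$ is. It also shows that a sublinear number of sweeps always suffices, however large $\Phi^*$ is. The two bounds do not match: the worst relaxation time lies between $(\log k)^{1/2-o(1)}$ and $\mathcal O(k^{\alpha})$, and we do not determine its exact order.

The plan is as follows. Section 2 fixes the notation. Section 3 states both theorems, proves the upper bound and relates it to MLSMC. Section 4 constructs the slow example. One estimate for that example is deferred to the Appendix.

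## 2. Gibbs Samplers

### 2.1 Notations

Write $\Lambda=e^{\Phi^*}$ and $w=d\pi/d\theta$. Set $w_-=\inf w$ and $w_+=\sup w$, so that $w_-\le1\le w_+\le\Lambda w_-$. Inner products and norms without a subscript refer to $L^2(\pi)$. The subscript $\theta$ refers to $L^2(\theta)$ and the subscript $1$ to $L^1(\pi)$. We put $\mathrm{Ent}(f)=\pi(f\log f)-\pi(f)\log\pi(f)$.

For $I\subset\{1,\dots,k\}$, a function is *free of $I$* if it does not depend on the blocks in $I$. The operator $E_I$ integrates these blocks against $\theta$, and
$$P_If=E_I(wf)/E_I(w)$$
is the orthogonal projection of $L^2(\pi)$ onto the functions free of $I$.

When $k=2^n$, a *dyadic interval* is a set of integers $I=(i2^l,(i+1)2^l]\subset(0,k]$. Its left and right halves are $I^-$ and $I^+$. When $I$ is understood, the subscripts $I^\pm$ are shortened to $\pm$. The constant $C$ depends only on $\Phi^*$ and may change from line to line.

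### 2.2 Algorithm

The sweep is $M=P_1\cdots P_k$. If the initial law has density $f_0$ w.r.t. $\pi$, then the density after $j$ updates is
$$f_j=P_jf_{j-1}. \tag{3}$$
The *relaxation time* $\tau$ is the least constant such that
$$\mathrm{Var}_\pi(f_0)\le\tau\,\big(\|f_0\|^2-\|f_k\|^2\big)\qquad\text{for all }f_0\in L^2(\pi).$$
Equivalently $\tau=(1-\|M\|_0^2)^{-1}$, where $\|M\|_0$ is the operator norm on functions of mean zero. The *mixing time* $t_{\rm mix}$ is the least $t$ with $\sup_u\|M^t(u,\cdot)-\pi\|_{\rm tv}\le1/4$.

Let $T(k)$ be the supremum of $\tau$ over all $K$, all partitions into $k$ blocks and all targets (1). Three elementary facts will be used.

- Appending blocks on which $\Phi$ does not depend cannot speed up the chain. In particular $T$ is non-decreasing, and for upper bounds one may take $k=2^n$.
- Given the blocks outside $I$, the conditional law is again of the form (1), with $|I|$ blocks.
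- The density of $M(u,\cdot)$ w.r.t. $\pi$ is at most $\Lambda^{k+1}$.

## 3. Convergence of the Sweep

### 3.1 Main Results

Only one assumption is made.

**(A1)** The function $\Phi$ is measurable and takes values in $[0,\Phi^*]$, where $0<\Phi^*<\infty$.

**Theorem 3.1.** *Assume (A1) and set*
$$\alpha=\min\Big\{\frac{\Phi^*}{\log 2},\ 1-\frac{e^{-\Phi^*}}{400}\Big\}<1 .$$
*For any $k\ge2$ and any probability measure $\mu$ on $E$,*
$$\tau\le Ck^\alpha,\qquad \mathrm{KL}(\mu M\,|\,\pi)\le\Big(1-\frac1{Ck^\alpha}\Big)\mathrm{KL}(\mu\,|\,\pi),\qquad t_{\rm mix}\le Ck^\alpha\log k .$$

**Theorem 3.2.** *Fix $\Phi^*>0$. For all large $k$ there exist $K$, a partition into $k$ blocks and a Lipschitz $\Phi$ satisfying (A1), such that $M$ has an eigenvalue $\lambda\in(0,1)$ and*
$$\frac1{1-\lambda}\ge\frac{(\log k)^{1/2}}{(\log\log k)^C},\qquad t_{\rm mix}\ge\frac{(\log k)^{3/2}}{(\log\log k)^C}.$$
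*In particular $T(k)\to\infty$.*

As a measure space, each block is isomorphic to $[-1,1]$. Hence Theorem 3.2 also holds for single-coordinate updates, with a measurable $\Phi$. It is proved in Section 4.

### 3.2 Proof of Theorem 3.1

The theorem is assembled from three lemmas at the end of this subsection. Throughout, $k=2^n$ and $(f_j)$ is as in (3).

We start with an identity in the spirit of the bisection method for Glauber dynamics [2, 5]. Let $\varphi(x)$ be either $x^2$ or $x\log x$, and set
$$F_j=\pi(\varphi(f_j)),\qquad R_I(f)=\pi(\varphi(f))-\pi(\varphi(P_If))\ge0 .$$
For a dyadic $I=(a,b]$ with midpoint $m$, define
$$\mathcal R_I=R_I(f_a)+R_I(f_b),\qquad \Xi_I=R_I(f_m)-R_-(f_m)-R_+(f_m).$$
The function $P_If_j$ is the same for all $a\le j\le b$, and likewise for the two halves. It follows that
$$\mathcal R_I=\mathcal R_-+\mathcal R_++2\,\Xi_I,\qquad \mathcal R_{\{j\}}=F_{j-1}-F_j. \tag{4}$$

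**Lemma 3.1.** *Assume (A1). Then $T(2^n)\le\Lambda^n$.*

*Proof.* Take $\varphi(x)=x^2$ and condition on the blocks outside $I$. Let $g$ and $h$ be functions of $I^-$ and $I^+$ respectively, with unit variance under $\pi$. They are independent under $\theta$, so
$$\mathrm{Var}_\pi(g+h)\le w_+\mathrm{Var}_\theta(g+h)=w_+\mathrm{Var}_\theta(g-h)\le\Lambda\,\mathrm{Var}_\pi(g-h).$$
Their correlation is thus at most $c=(\Lambda-1)/(\Lambda+1)$; this is Wielandt's inequality.

Consequently $\|P_-f\|^2+\|P_+f\|^2\le(1+c)\|f\|^2$ for centred $f$. Equivalently, $R_I\le\frac{\Lambda+1}2(R_-+R_+)$, and this survives integration over the outside blocks. Hence $2\Xi_I\le(\Lambda-1)(\mathcal R_-+\mathcal R_+)$, and (4) gives $\mathcal R_I\le\Lambda(\mathcal R_-+\mathcal R_+)$. Iterating,
$$\mathrm{Var}_\pi(f_0)\le\mathcal R_{(0,k]}\le\Lambda^n(F_0-F_k).\qquad\square$$

This is sublinear only if $\Lambda<2$. For general $\Lambda$ we show that the path $j\mapsto f_j$ cannot be nearly straight over many scales.

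**Lemma 3.2.** *Assume (A1). Let $\delta=1/(400\Lambda)$ and $q=2/(1+\delta)$. Then $T(2^n)\le486\,\Lambda^2q^n$ for $n\ge2$.*

*Proof.* Write $f=\sum_Sf^S$ for the Hoeffding decomposition [7], where $f^S=\prod_{j\in S}(\mathrm{Id}-E_j)\prod_{j\notin S}E_j\,f$. Its terms are orthogonal in $L^2(\theta)$. Put $g_j=wf_j$. Since $f_j$ is free of $j$ and $E_jg_j=E_jg_{j-1}$,
$$f_j^S=0\ \text{ if }j\in S,\qquad g_j^S=g_{j-1}^S\ \text{ if }j\notin S. \tag{5}$$

For a sequence $x=(x_j)$ in $L^2(\theta)$ and a dyadic $I=(a,b]$, let $\Delta_Ix=x_b-x_a$ and $H_Ix=\Delta_-x-\Delta_+x$. Let $d_I(x)$ be the largest $L^2(\theta)$ distance, over $a\le j\le b$, between $x_j$ and the linear interpolation of $x_a$ and $x_b$ at $j$. Refining an interpolation on $J$ adds a tent of height $H_Jx/2$. So, for $|I|=2^l$,
$$d_I(x)\le\frac12\sum_{i=1}^l\Big(\sum_{J\subset I,\ |J|=2^i}\|H_Jx\|_\theta^2\Big)^{1/2}.$$
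Define
$$e_l=\sum_{|I|=2^l}\|\Delta_If\|^2,\qquad h_l=\sum_{|I|=2^l}\|H_If\|^2=2e_{l-1}-e_l,\qquad\sigma_l=\sum_{i=1}^l\sqrt{h_i}.$$
Note that $e_0=\|f_0\|^2-\|f_k\|^2$. By Minkowski's inequality,
$$\sum_S\sum_{|I|=2^l}d_I(f^S)^2\le\frac{\sigma_l^2}{4w_-},\qquad\sum_S\sum_{|I|=2^l}d_I(g^S)^2\le\frac{w_+\sigma_l^2}4. \tag{6}$$

Fix $S$ and $I$ with $|I|=2^l\ge4$. There are two cases.

- If $S$ misses the first or the last quarter of $I$, then $g^S$ is constant across that quarter by (5). Hence $\|\Delta_Ig^S\|_\theta\le4d_I(g^S)$.
- Otherwise $f^S$ vanishes at two times at least $|I|/2$ apart. Hence $\|\Delta_If^S\|_\theta\le4d_I(f^S)$.

In both cases,
$$\langle\Delta_If^S,\Delta_Ig^S\rangle_\theta\le4\,d_I(f^S)\|\Delta_Ig^S\|_\theta+4\,\|\Delta_If^S\|_\theta\,d_I(g^S).$$
The left-hand side sums over $S$ and $I$ to $e_l$. Cauchy–Schwarz and (6) then give $e_l\le4\sqrt\Lambda\,\sigma_l\sqrt{e_l}$, that is,
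$$e_l\le16\Lambda\sigma_l^2,\qquad l\ge2. \tag{7}$$

Let $A=\sum_{l=0}^nq^{-l}e_l$ and $B=\sum_{l=1}^nq^{-l}h_l$. The formula for $h_l$ gives $B\le\delta A+e_0$. By Young's convolution inequality,
$$\sum_{l=1}^nq^{-l}\sigma_l^2\le(1-q^{-1/2})^{-2}B\le12B.$$
Together with (7) and $e_1\le2e_0$, this yields $A\le3e_0+192\Lambda B$. Therefore $B\le(1+3\delta)e_0+0.48B$. So $B\le2e_0$ and $\sigma_n^2\le24q^ne_0$.

Finally take $I=(0,k]$. If $S\neq\emptyset$, then $f^S$ vanishes at some time, so $\|f_0^S\|_\theta\le\|\Delta_If^S\|_\theta+d_I(f^S)$. By (6) and (7),
$$\mathrm{Var}_\pi(f_0)\le w_+\sum_{S\ne\emptyset}\|f_0^S\|_\theta^2\le\Lambda\big(\sqrt{e_n}+\tfrac12\sigma_n\big)^2\le\tfrac{81}4\Lambda^2\sigma_n^2\le486\,\Lambda^2q^ne_0.\qquad\square$$

The next lemma transfers any bound on $T$ to the entropy. Its first step is the two-block argument of [5].

**Lemma 3.3.** *Assume (A1). For any density $f_0$ of finite entropy,*
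$$\mathrm{Ent}(f_0)\le\Big(1+16\Lambda^2\sum_{l=1}^nT(2^l)\Big)\big(\mathrm{Ent}(f_0)-\mathrm{Ent}(f_k)\big).$$

*Proof.* By truncation we may assume that $f_0$ is bounded above and away from zero. Take $\varphi(x)=x\log x$. By (4) it suffices to prove, for each dyadic $I=(a,b]$ with $|I|\ge2$,
$$\Xi_I\le8\Lambda^2\,T(|I|)\,(F_a-F_b).$$
Condition on the blocks outside $I$, and write $\pi$ for the conditional law. By homogeneity, assume $\pi(f_a)=1$. With $f=f_m$, the inequality $\log x\le x-1$ gives
$$\Xi_I=\pi\Big(f\log\frac{P_-f\;P_+f}f\Big)\le\pi\big((P_-f-1)(P_+f-1)\big).$$
The joint law of the two halves has density at most $\Lambda^2$ w.r.t. the product of its marginals. Conditional expectations contract $L^1$, so
$$\Xi_I\le\Lambda^2\|f_a-1\|_1^2\le8\Lambda^2\,\mathrm{Var}_\pi\big(\sqrt{f_a}\big).$$
For the last step, apply Cauchy–Schwarz to $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$, with $x,y$ independent copies of $f_a$.

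Let $Q=P_b\cdots P_{a+1}$, a Markov kernel preserving $\pi$. Under any probability measure one has $\mathrm{Var}(\sqrt f)\le\mathrm{Ent}(f)$. With the definition of $T$ this gives
$$\mathrm{Var}_\pi\big(\sqrt{f_a}\big)\le T(|I|)\int\mathrm{Var}_{Q(u,\cdot)}\big(\sqrt{f_a}\big)\,\pi(du)\le T(|I|)\,(F_a-F_b).\qquad\square$$

Since $q\le2^{1-\delta}$, Lemmas 3.1 and 3.2 give $T(k)\le Ck^\alpha$. The sum in Lemma 3.3 is then at most $Ck^\alpha$, which proves the entropy contraction. After one sweep from any point, the relative entropy is at most $(k+1)\Phi^*$. Pinsker's inequality now gives the bound on $t_{\rm mix}$, and Theorem 3.1 follows.

### 3.3 Consequences for MLSMC

For a single sweep, the exponential form of (2) cannot be improved. Pick one coordinate in each block. Set $\Phi=0$ if the product of their signs is positive, and $\Phi=\Phi^*$ otherwise. Starting with all signs positive, they are all positive after one sweep with probability $(\Lambda/(1+\Lambda))^k$. If instead the last sign starts negative, this probability is multiplied by $\Lambda^{-(k-1)}$. So $\rho\le e^{-\Phi^*(k-1)}$ for this target.

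Polynomially many sweeps remove the dependence. The density of $M$ is at most $\Lambda^{k+1}$, so by Cauchy–Schwarz the density of $M^{t+2}$ differs from $1$ by at most $\Lambda^{k+1}\|M\|_0^t$. By Theorem 3.1, $\mathcal O(k^{1+\alpha})$ sweeps therefore satisfy the mixing assumption (A2) of [3] with $\rho=1/3$.

Theorem 3.2 concerns the hypothesis (1), and not the particular elliptic model of [3]. If changing block $j$ alters $\Phi$ by at most $\delta_j$, then the minorisation in (2) holds with $\rho=\exp(-2\sum_j\delta_j)$. Slow examples must therefore have $\sum_j\delta_j\to\infty$.

## 4. A Slowly Mixing Target

The aim is to correlate weakly the two halves of every dyadic interval, so that the effects of the $n$ scales reinforce one another during a sweep. Adding these $2^n-1$ interactions to $\Phi$ would make it unbounded. We place them instead in the phase of a single variable of modulus one.

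### 4.1 Set-Up

Let $n$ be large and put
$$\beta=\tfrac12\tanh(\Phi^*/2),\qquad\eta=\frac{\log n}n,\qquad\epsilon=\frac\eta\beta,\qquad\gamma=1+\eta,\qquad N=\sqrt{1+\gamma^2}.$$
We write $\widetilde{\mathcal O}(x)$ for a number, or a function, whose modulus, or $L^2$ norm, is at most $C(\log n)^Cx$. Let $\chi$ be the radial projection of $\mathbb C$ onto the closed disc of radius $\log n$.

There are $2^n$ blocks. Block $j$ is a triple $(\zeta_j,V_j,U_j)$ of points of the unit circle $\mathbb T$, each parametrised by a coordinate in $[-1,1]$. Under $\theta$ they are independent and uniform. For larger dyadic intervals, define recursively
$$\begin{gathered}
V_I=\frac{\gamma V_-+\zeta_-V_+}N,\qquad U_I=\frac{U_-\zeta_++\gamma U_+}N,\\
\xi_I=\zeta_-\zeta_+,\qquad c_I=\chi(V_-)\chi(U_+),\qquad\zeta_I=\xi_I\exp\big\{\epsilon(\bar\xi_Ic_I-\xi_I\bar c_I)\big\}.
\end{gathered}\tag{8}$$
The exponent is imaginary, so $|\zeta_I|=1$. With $\zeta=\zeta_{(0,2^n]}$, the target is
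$$w=1+\beta(\zeta+\bar\zeta). \tag{9}$$

For $z\in\mathbb T$, the following two maps preserve $\theta$. Their effects are checked by induction in (8).

- **(S1)** Multiplying $\zeta_j$ and $V_j$ by $z$, in the first block of $I$ only, sends $(\zeta_I,V_I,U_I)$ to $(z\zeta_I,zV_I,U_I)$.
- **(S2)** Multiplying $V_j$ by $\bar z$ and $U_j$ by $z$, for all $j\in I$, sends $(\zeta_I,V_I,U_I)$ to $(\zeta_I,\bar zV_I,zU_I)$.

By (S1), $\theta(\zeta)=0$, so $w$ is a probability density. It satisfies (A1), because $(1+2\beta)/(1-2\beta)=\Lambda$.

Consider the siblings $J$ of $I$ and of its ancestors in the dyadic tree. Let $\ell_I$ be the product of $\zeta_J$ over those to the left of $I$, and $r_I$ the product over those to the right. These phases play the role of Jordan–Wigner strings. Set
$$X_I=r_IU_I,\qquad Y_I=\overline{\ell_IV_I}.$$
Then $X_I$ is free of all blocks to the left of $I$, and $Y_I$ is free of all blocks to the right. Moreover,
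$$NX_I=X_-+\gamma X_+,\qquad NY_I=\gamma Y_-+Y_+. \tag{10}$$
Reversing the order of the blocks and exchanging $V$ with $U$ preserves (8), and exchanges $X$ with $\bar Y$. We call this the *reflection*.

One has $\|X_I\|_\theta=\|Y_I\|_\theta=1$. Write $X,Y$ for the variables of the full interval. By (S1), (S2) and the reflection, $\pi(X)=0$ and $\|X\|=\|Y\|=1$.

### 4.2 Error Estimates

The following estimate is proved in the Appendix.

**Proposition 4.1.** *For every dyadic $I$ with $|I|\ge2$, each of*
$$P_-X_-,\qquad P_+X_+-\eta Y_-,\qquad P_+Y_+,\qquad P_-Y_--\eta X_+$$
*is the sum of a function free of $I$ and an error $\widetilde{\mathcal O}(n^{-3/2})$.*

This is a statement about $\pi$ alone. It nevertheless forces some sweep to preserve almost all of the norm of $X$.

**Proposition 4.2.** *The blocks can be merged into consecutive groups so that the resulting sweep $M$ for the target (9) satisfies $1-\|M\|_0^2=\widetilde{\mathcal O}(n^{-1/2})$.*

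*Proof.* Put $\nu=n^{-3/2}$ and define
$$Q_{\{j\}}=P_j,\qquad Q_I=(1-\nu)\,Q_+Q_-+\nu P_I.$$
The operator $Q=Q_{(0,2^n]}$ is a convex combination of adjoints of sweeps, one for each partition into dyadic intervals. It is thus enough to show that $D:=1-\|QX\|^2$ is $\widetilde{\mathcal O}(n^{-1/2})$.

Let $f_I$ be the function entering $I$. That is, $f_{(0,2^n]}=X$, $f_{I^-}=f_I$ and $f_{I^+}=Q_-f_I$. Define
$$\begin{gathered}
\varrho_I=\|f_I-P_If_I\|,\qquad D_I=\|f_I\|^2-\|Q_If_I\|^2,\\
s_I=\langle f_I-P_If_I,X_I\rangle-\langle Q_If_I-P_If_I,Y_I\rangle .
\end{gathered}$$
For a singleton, $D_I=\varrho_I^2$ and $|s_I|\le\varrho_I$.

Fix $I$ with $|I|\ge2$. Subtracting $P_If_I$ from $f_I$ changes none of these quantities for $I$ or its halves, so assume $P_If_I=0$. Write $f=f_I$, $g=Q_-f$ and $h=Q_+g$. These three functions have norm at most $\varrho_I$, and they are orthogonal to every function free of $I$. Also $Q_If=(1-\nu)h$, whence
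$$D_I\ge\varrho_I^2-(1-\nu)\|h\|^2=\nu\varrho_I^2+(1-\nu)(D_-+D_+).$$
Since $(1-\nu)^n\ge1/2$, iteration gives
$$\sum_{|I|=1}\varrho_I^2+\nu\sum_{|I|\ge2}\varrho_I^2\le2D. \tag{11}$$

Next we use $P_-f=P_-g$ and $P_+g=P_+h$. Together with Proposition 4.1, these give
$$\begin{aligned}
s_-&=\langle f,X_--P_-X_-\rangle-\langle g,Y_--P_-Y_-\rangle\approx\langle f,X_-\rangle-\langle g,Y_--\eta X_+\rangle,\\
s_+&=\langle g,X_+-P_+X_+\rangle-\langle h,Y_+-P_+Y_+\rangle\approx\langle g,X_+-\eta Y_-\rangle-\langle h,Y_+\rangle,
\end{aligned}$$
where $\approx$ denotes equality up to $\widetilde{\mathcal O}(n^{-3/2}\varrho_I)$. As $X_+$ is free of $I^-$, we have $\langle g,X_+\rangle=\langle f,X_+\rangle$. Similarly $\langle g,Y_-\rangle=\langle h,Y_-\rangle$. Adding the two lines and using (10),
$$s_-+s_+\approx\langle f,X_-+\gamma X_+\rangle-\langle h,\gamma Y_-+Y_+\rangle\approx N s_I. \tag{12}$$

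The point is that $N^2\ge2(1+\eta)$, whereas there are only $2^d$ intervals at depth $d$. Iterate (12) from the full interval, then apply Cauchy–Schwarz and (11):
$$|s_{(0,2^n]}|\le(1+\eta)^{-n/2}\sqrt{2D}+\widetilde{\mathcal O}(n^{-3/2})\sqrt{2nD/\nu}=\widetilde{\mathcal O}\big(n^{-1/4}\sqrt D\big).$$
On the other hand,
$$|s_{(0,2^n]}|=|1-\langle QX,Y\rangle|\ge1-\sqrt{1-D}\ge D/2.$$
Hence $D=\widetilde{\mathcal O}(n^{-1/2})$. $\square$

### 4.3 Proof of Theorem 3.2

For a non-reversible kernel, a norm close to one does not imply slow convergence. We therefore symmetrise the sweep, and then run many copies under a single bounded potential.

Let $M$ be as in Proposition 4.2, and call its groups blocks. The operator $\widetilde M=MM^*$ is the kernel of a forward sweep followed by a backward sweep. It is self-adjoint with a bounded density, and so is compact. Hence $\lambda=\|M\|_0^2<1$ is an eigenvalue, with a real eigenfunction $\phi$ of mean zero. Taking the version $\lambda^{-1}\widetilde M\phi$, we may assume that $\phi$ is free of the first block, that $\widetilde M\phi=\lambda\phi$ everywhere, and that $\sup\phi=\sup|\phi|=1$.

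The state space $\mathsf G=\mathbb T^{3\cdot2^n}$ is a group. Let $m=2^n$. On $\mathsf G^{2m}$, with points $(x^i,\tilde x^i)_{i\le m}$, take the density
$$1+2\beta\,\mathrm{Re}\prod_{i=1}^m\zeta(y^i),\qquad y^i=x^i\tilde x^i. \tag{13}$$
Its potential is Lipschitz and satisfies (A1). For $i=1,\dots,m$ in turn, scan the blocks of $x^i$ forwards and then those of $\tilde x^i$ backwards. This is an ordinary sweep through at most $2^{2n+1}$ disjoint blocks. Given $k$, take $n=\lfloor(\log_2k-1)/2\rfloor$ and append idle blocks.

Updating a block of $x^i$ or $\tilde x^i$ draws the corresponding block of $y^i$ from its full conditional. So $y^i$ undergoes a forward and a backward sweep for the density $1+2\beta\,\mathrm{Re}(z\zeta)$, where $z\in\mathbb T$ is fixed by the other copies. By (S1), this density is (9) composed with a rotation of the first block.

Let $\hat y^i$ denote $y^i$ without its first block. Its transition law is therefore the one induced by $\widetilde M$, and depends neither on $z$ nor on the first block. Thus the $\hat y^i$ are independent Markov chains, and $\phi(y^1)$ is an eigenfunction of the new sweep with eigenvalue $\lambda$. This proves the first claim.

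For the second claim we use the standard distinguishing statistic for product chains [12]. Let $\bar\phi=m^{-1}\sum_i\phi(y^i)$. By (S1), the $\hat y^i$ are independent under (13) and have the same law as under (9). So in equilibrium $\bar\phi$ has mean zero and variance at most $1/m$.

Start every copy at a point where $\phi\ge1/2$. After $t$ sweeps, $\bar\phi$ has mean at least $\lambda^t/2$ and variance at most $1/m$. Chebyshev's inequality at the threshold $\lambda^t/4$ bounds the total variation distance from below by $1-32/(m\lambda^{2t})$. Therefore
$$t_{\rm mix}\ge\frac{\log(m/64)}{2\log(1/\lambda)}\ge\frac{n^{3/2}}{(\log n)^C}.\qquad\square$$

## Appendix A. Technical Results

Here we prove Proposition 4.1. All norms are those of $L^2(\theta)$.

By (8), $V_I=\sum_{j\in I}a_jz_jV_j$. The $a_j$ are constants with $\sum_ja_j^2=1$, and $z_j\in\mathbb T$ is a function of the blocks before $j$. The variables $z_jV_j$ are therefore independent and uniform, and $V_I$ is sub-Gaussian with an absolute constant [14]. The same holds for $U_I$. Applying $\chi$ to such a variable changes it, in norm, by less than any power of $1/n$.

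Fix a dyadic interval $J$, with ancestors $J=J_0\subset J_1\subset\cdots$ and siblings $J'_d=J_{d+1}\setminus J_d$. Put $\omega_d=\prod_{e>d}\zeta_{J'_e}$ for $d\ge-1$. From (8),
$$\zeta_{J_{d+1}}-\xi_{J_{d+1}}=\epsilon G_d+\epsilon^2\Psi_d,\qquad G_d=(c-\xi^2\bar c)_{J_{d+1}}.$$
Both $G_d$ and $\Psi_d$ are bounded by $\widetilde{\mathcal O}(1)$, and are Lipschitz in $(\zeta_{J_d},V_{J_d},U_{J_d})$ with constant $\widetilde{\mathcal O}(1)$. Since $\omega_d\,\xi_{J_{d+1}}=\omega_{d-1}\zeta_{J_d}$, telescoping gives
$$\omega_{d-1}\zeta_{J_d}=\omega_{-1}\zeta_J+\sum_{e<d}\omega_e\big(\epsilon G_e+\epsilon^2\Psi_e\big). \tag{14}$$

Call a function *$d$-odd* if it depends only on the blocks in $J_{d+1}$ and changes sign when (S2) is applied to $J'_d$ with $z=-1$. For example, $G_d$ is $d$-odd.

**Lemma A.1.** *If $F_d$ is $d$-odd for each $d$, then the functions $\omega_dF_d$ are orthogonal.*

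*Proof.* For $e<d$, the sign change on $J'_d$ fixes $\omega_e$, $\omega_d$ and $F_e$, and reverses $F_d$. $\square$

A superscript $\circ$ marks a quantity computed by (8) along the ancestors of $J$, after replacing $(V_J,U_J)$ with $(0,0)$. It depends on the blocks in $J$ only through $\zeta_J$.

Let $v_d$ and $v'_d$ be the coefficients of $Y_J$ in $Y_{J_d}$ and of $X_J$ in $X_{J_d}$, obtained by iterating (10). They equal $1$ for $d=0$, and are at most $(3/4)^d$. Set
$$\dot V_d=v_d\frac{\ell_J}{\ell_{J_d}}V_J,\qquad\dot U_d=v'_d\frac{r_J}{r_{J_d}}U_J,\qquad\kappa_d=\zeta_J\prod_{e\le d}\zeta_{J'_e}.$$
Finally, let $L_d=\dot V_d\,U_{J'_d}$ if $J'_d$ lies to the right of $J_d$, and $L_d=V_{J'_d}\,\dot U_d$ if it lies to the left.

**Lemma A.2.** *One has*
$$\zeta=\zeta^\circ+\epsilon\sum_d\omega_d\big(L_d-\kappa_d^2\bar L_d\big)+\widetilde{\mathcal O}(n^{-3/2}).$$

*Proof.* Let $x=\max_d\|\zeta_{J_d}-\zeta_{J_d}^\circ\|$ and $b_d=\|V_{J_d}-V^\circ_{J_d}-\dot V_d\|$. The variable $V_{J'_d}$ has norm one and is independent of the blocks in $J_d$. So (8) gives $b_0=0$ and $b_{d+1}\le\frac34(b_d+x)$. The same argument applies to $U$, and hence
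$$\|V_{J_d}-V_{J_d}^\circ-\dot V_d\|\le3x,\qquad\|U_{J_d}-U_{J_d}^\circ-\dot U_d\|\le3x. \tag{15}$$
Thus $G_d-G_d^\circ$ and $\Psi_d-\Psi_d^\circ$ are $\widetilde{\mathcal O}((3/4)^d+x)$, and the first of them is $d$-odd.

Subtract from (14) its $\circ$ version. Use Lemma A.1 for the $G$ terms and the triangle inequality for the $\Psi$ terms. This gives
$$x=\widetilde{\mathcal O}\big(\epsilon(1+\sqrt n\,x)+\epsilon^2(1+nx)\big).$$
For large $n$ it follows that $x=\widetilde{\mathcal O}(1/n)$. The $\Psi$ terms then contribute $\widetilde{\mathcal O}(n^{-2})$ to $\zeta-\zeta^\circ$.

It remains to linearise $G_d-G_d^\circ$. We have $|V_{J_d}^\circ|\le\sum_{e<d}(3/4)^{d-e}|V_{J'_e}|$, so $V^\circ_{J_d}$ is sub-Gaussian, and so is $U^\circ_{J_d}$. Removing $\chi$ and using (15), with the independence of $J_d$ and $J'_d$, yields
$$(c-c^\circ)_{J_{d+1}}=L_d+\widetilde{\mathcal O}(1/n).$$
Also $\|(\xi-\xi^\circ)_{J_{d+1}}\|\le x$, and $|\xi_{J_{d+1}}-\kappa_d|\le2d\epsilon(\log n)^2$ pointwise. Since $d\,\|L_d\|$ is bounded,
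$$G_d-G_d^\circ=L_d-\kappa_d^2\bar L_d+\widetilde{\mathcal O}(1/n).$$
The error is $d$-odd, because the other terms are. By Lemma A.1, these errors contribute $\epsilon\sqrt n\,\widetilde{\mathcal O}(1/n)=\widetilde{\mathcal O}(n^{-3/2})$ in total. $\square$

*Proof of Proposition 4.1.* Multiply the expansion of Lemma A.2 by $X_J$ or by $\bar X_J$, and apply $E_J$. As $E_J|X_J|^2=1$, the error remains $\widetilde{\mathcal O}(n^{-3/2})$. The term $\zeta^\circ$ contributes nothing, by (S2) on $J$.

Now apply (S1) on $J$, which fixes $X_J$. It multiplies $\kappa_d^2\bar L_d$ by $z$ or $z^2$. It multiplies $L_d$ by $z$ when $J'_d$ lies to the right. All these terms integrate to zero.

When $J'_d$ lies to the left, $\omega_dL_d=v'_d\,\bar Y_{J'_d}X_J$. Since $E_JX_J=E_J(X_J^2)=0$ by (S2), we obtain
$$E_J(wX_J)=\eta A_J+\widetilde{\mathcal O}(n^{-3/2}),\qquad A_J=\sum_{d:\ J'_d\text{ left of }J}v'_d\,Y_{J'_d}.$$

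By (14), Lemma A.1 and $E_J\zeta_J=0$, one has $E_Jw=1+\widetilde{\mathcal O}(n^{-1/2})$. Moreover $E_Jw\in[\Lambda^{-1},2]$ and $A_J$ is sub-Gaussian. Splitting according to whether $|A_J|\le\log n$ shows that $A_J(1-E_Jw)=\widetilde{\mathcal O}(n^{-1/2})$. Therefore
$$P_JX_J=\eta A_J+\widetilde{\mathcal O}(n^{-3/2}).$$

Take $J=I^\pm$. The terms of $A_J$ with $d\ge1$ are free of $I$. The term $d=0$ is absent for $J=I^-$, and equals $Y_-$ for $J=I^+$. This proves the two claims about $X$. The two claims about $Y$ follow by the reflection. $\square$
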